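\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks[1]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[A short proof for hybrid estimation]{A short proof for hybrid estimation of ergodic diffusion processes observed with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kaino, Nakakita and Uchida estimate an ergodic diffusion process from noisy samples by Newton steps started at Bayes type estimators. We give a short, self-contained proof of their theorems: the polynomial type large deviation inequality, the moment bounds for the initial estimators, and the asymptotic normality and convergence of moments of the hybrid estimators. One Taylor expansion replaces the general quasi likelihood analysis, one estimate covers all four quasi likelihood functions, and one martingale gives the joint limit law. One identifiability assumption is removed. Two provisos which the original statements leave implicit are made explicit, and examples show that neither can be deleted.
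\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a $d$-dimensional ergodic solution of
\[
\dd X_t=b(X_t,\beta)\,\dd t+a(X_t,\alpha)\,\dd w_t,\qquad X_0=x_0,
\]
driven by an $r$-dimensional Wiener process $w$ independent of $x_0$. The parameter $\theta=(\alpha,\beta)$ ranges over $\Theta=\Theta_1\times\Theta_2$, with each $\Theta_i\subset\R^{m_i}$ bounded, open and convex. The data are
\[
Y_{sh}=X_{sh}+\Lambda^{1/2}\varepsilon_{sh},\qquad s=0,\dots,n,
\]
where $h=h_n\to0$, $T_n=nh\to\infty$, the $\varepsilon_{sh}$ are i.i.d., and $\Lambda$ is an unknown positive semi-definite matrix. The true values are $\theta^\star=(\alpha^\star,\beta^\star)\in\Theta$ and $\Lambda_\star$.

For the noise-free problem see \citet{FZ}, \citet{Y92} and \citet{Ke}. In the presence of noise, \citet{F14,F16} builds contrasts from local means of the data; \citet{NUa} prove joint asymptotic normality of adaptive estimators of $(\Lambda,\alpha,\beta)$; and \citet{NUb} obtain convergence of moments through the polynomial type large deviation inequality (PLDI) of \citet{Y11}. Following \citet{KU} and \citet{Ku}, \citet{KNU}, cited below as KNU, compute Bayes type estimators from part of the sample and improve them by finitely many Newton steps. Their Theorem~1 gives the PLDI and moment bounds for the first stage. Their Theorem~2 gives asymptotic normality and convergence of moments for the second. All our references to KNU concern the arXiv version.

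The proof in KNU rests on the two papers of Nakakita and Uchida and on Yoshida's general theorem. We know of no other proof. \citet{Y21} makes the general theory easier to apply, but deduces the PLDI from the earlier theorem. \citet{UYY} use a modified form of that theory for hybrid estimators of degenerate diffusions without noise.

Here both theorems are proved from classical tools alone. Three things make the proof short.
\begin{enumerate}
\item The gradients of the four quasi likelihood functions are weighted regression residuals. They are all controlled by one estimate, which comes from the first two conditional moments of an increment of local means.
\item We apply Taylor's formula to the \emph{difference} between a contrast and its limit. This traps the contrast between two parabolas on the whole parameter space. The PLDI and the bound for the posterior mean then follow pathwise, with no split into near and far regions and no summation over shells.
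\item Up to negligible terms, the three scores form one polynomial in i.i.d.\ block variables with slowly varying coefficients. A single martingale approximation gives their joint limit, and its covariance is read off from a Gaussian sequence.
\end{enumerate}

Several ingredients are borrowed. Writing an increment of local means as an integral against a tent function is familiar from \citet{Gl} and \citet{JLMPV}. Comparing a centred contrast with the curvature of its limit is the usual route to rates in M-estimation \citep[Section~3.2]{VW}, and \citet{Sp} uses local quadratic brackets. \citet{NN} and \citet{Ng} obtain moments of Z-estimators and maximum likelihood estimators without a PLDI; as in the latter paper, boundedness of $\Theta$ lets us discard events of very small probability. We use the Poisson equation as in \citet{Bh}, Sobolev's inequality as in \citet{Y11}, the martingale approximation of \citet{Go}, and the squaring of the error at each Newton step as in \citet{KU}.

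The statements in KNU need two provisos. First, their Lemmas~1 and~2 assume balance conditions which are not repeated in the theorems deduced from them. We keep these conditions in a slightly weaker form. Secondly, a Newton iterate may leave $\Theta$, and its moments depend on what is done then. We prove asymptotic normality under every convention, and convergence of moments under exactly those conventions for which it is true.

Section~2 fixes notation and assumptions, and Section~3 states the results. Section~4 shows that the theorems are false without the provisos. Section~5 contains closing comments, and Section~6 the proofs.

\section{Notation and assumptions}

\begin{itemize}
\item $B^{\otimes2}=BB^T$, $B[C]=\tr(BC^T)$, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor.
\item $A=a^{\otimes2}$, $\theta_1=\alpha$, $\theta_2=\beta$, $g_1(x,\theta)=A(x,\alpha)$ and $g_2(x,\theta)=b(x,\beta)$. An omitted parameter takes its true value, as in $a(x)$ or $g_i(x)$.
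\item $\mathcal P_m$ is the Banach space of $C^2$ functions with finite norm $\sup_x(1+|x|)^{-m}\sum_{l\le2}|\partial^lf(x)|$. A family of functions is \emph{tame} if it is bounded in some $\mathcal P_m$.
\item \emph{The symbols $O$ and $o$ refer to all moments.} Thus $\xi_n=O(c_n)$ means that $\limsup_n\|\xi_n\|_{L^M}/c_n<\infty$ for every $M\ge1$, and $\xi_n=o(c_n)$ means that this limit is $0$. The bounds are uniform in any further index, such as a block, a time or a member of a tame family. By H\"older's inequality, orders multiply.
\item A sequence of events is \emph{rare} if its probabilities are $O(n^{-L})$ for every $L$. The constants $C,\delta>0$ may change from line to line. If $\xi_n=O(n^{-\delta})$, then $\{|\xi_n|>c\}$ is rare for every $c>0$.
\end{itemize}

We keep the labels of KNU, and correct evident misprints in [A1](ii) and in $\mathbb V_2$.
\begin{itemize}
\item[{[A1]}]
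\begin{itemize}
\item[(i)] $\det A(x,\alpha)$ is bounded away from $0$.
\item[(ii)] $a$ and $b$ are Lipschitz in $x$, uniformly in $\theta$.
\item[(iii)] $\sup_t\E|X_t|^M<\infty$ for every $M\ge1$.
\item[(iv)] $X$ has a unique invariant law $\nu$, and $T^{-1}\int_0^Tf(X_t)\dd t\to\nu(f)$ in probability for $\nu$-integrable $f$ of polynomial growth.
\item[(v)] If $f$ has polynomial growth and $\nu(f)=0$, then $\mathcal LG=-f$ has a solution with $G$ and $\partial G$ of polynomial growth. Here $\mathcal L$ is the generator of $X$.
\end{itemize}
\item[{[A2]}] For $j\le2$ and $l\le4$, the derivatives $\partial_x^j\partial_\alpha^la$ and $\partial_x^j\partial_\beta^lb$ are continuous and bounded by $C(1+|x|)^C$.
\item[{[A3]}] For some $\chi>0$, $\mathbb V_i(\theta_i)\le-2\chi|\theta_i-\theta_i^\star|^2$ on $\Theta_i$ for $i=1,2$, where
\[
\mathbb V_1(\alpha)=-\tfrac29\,\nu\big(|A(\cdot,\alpha)-A|^2\big),\qquad
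\mathbb V_2(\beta)=-\tfrac12\,\nu\big(|b(\cdot,\beta)-b|^2\big).
\]
\item[{[A5]}] The noise is independent of $(x_0,w)$. The components of $\varepsilon_0$ are independent and symmetric, with variance $1$ and all moments finite.
\item[{[A6]}] $n^{-\gamma}\le h\le n^{-\gamma'}$ for large $n$, where $2/3<\gamma<1$ and $0<\gamma'\le\gamma$.
\end{itemize}

\begin{remark}
As usual, a solution in (v) is one to which It\^o's formula applies; we need it only for $f\in C^2$. Applying (iii) and (iv) to truncations of $|x|^M$ shows that $\nu$ has all moments. Assumption [A4] of KNU is the analogue of [A3] for the limits of the functions $\mathbb H_1,\mathbb H_2$ below. We do not need it.
\end{remark}

\section{Multi-step estimator and PLDI}

\subsection{The initial and multi-step estimators}

A \emph{scheme} is a pair $(\tau,\eta)\in(1,2]\times(\gamma,1]$. It determines
\begin{gather*}
p=\lceil h^{-1/\tau}\rceil,\quad k=\lfloor n^\eta/p\rfloor,\quad\Delta=ph,\quad\kappa=\frac1{p\Delta},\quad N_1=k,\quad N_2=k\Delta,\\
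\bar Y_j=\frac1p\sum_{s=0}^{p-1}Y_{j\Delta+sh},\qquad D_j=\bar Y_{j+1}-\bar Y_j,\qquad A_n(x,\alpha,\Lambda)=A(x,\alpha)+3\kappa\Lambda.
\end{gather*}
KNU treat $h^{-1/\tau}$ and $n^\eta/p$ as integers, and then $\kappa$ is their factor $\Delta^{(2-\tau)/(\tau-1)}$. By [A6],
\begin{equation}\label{sizes}
1/p\le\Delta,\qquad\Delta+N_2^{-1}+|\kappa-\mathbf 1_{\{\tau=2\}}|=O(n^{-\delta}).
\end{equation}
We take $n$ so large that $k\ge3$, and $\sum_j$ stands for $\sum_{j=1}^{k-2}$. The quasi likelihood functions are
\begin{align*}
\mathbb W_1(\alpha|\Lambda)&=-\frac12\sum_j\Big|\Delta^{-1}D_j^{\otimes2}-\tfrac23A_n(\bar Y_{j-1},\alpha,\Lambda)\Big|^2,\\
\mathbb W_2(\beta)&=-\frac1{2\Delta}\sum_j\big|D_j-\Delta b(\bar Y_{j-1},\beta)\big|^2,\\
\mathbb H_1(\alpha|\Lambda)&=-\frac12\sum_j\Big(\tfrac3{2\Delta}A_n(\bar Y_{j-1},\alpha,\Lambda)^{-1}[D_j^{\otimes2}]+\log\det A_n(\bar Y_{j-1},\alpha,\Lambda)\Big),\\
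\mathbb H_2(\beta|\alpha)&=-\frac1{2\Delta}\sum_jA(\bar Y_{j-1},\alpha)^{-1}\big[(D_j-\Delta b(\bar Y_{j-1},\beta))^{\otimes2}\big].
\end{align*}
The function $\mathbb W_i$ is computed in a scheme $(\tau_i,\eta_i)$, whose values of $N_i$ and $\Delta$ are denoted by $\underline N_i$ and $\underline\Delta_i$. The functions $\mathbb H_1,\mathbb H_2$ are computed in a scheme $(\tau_3,1)$. Symbols without underlining refer to this last scheme unless another has been fixed.

The noise variance is estimated by
\[
\hat\Lambda=\frac1{2n}\sum_{s=0}^{n-1}(Y_{(s+1)h}-Y_{sh})^{\otimes2},
\]
and $\mathbb W_1(\alpha)$ means $\mathbb W_1(\alpha|\hat\Lambda)$. Choose $q_i\in(0,1/2]$ and prior densities $\pi_i$ bounded away from $0$ and $\infty$. The initial estimators $\tilde\theta_1=\tilde\alpha$ and $\tilde\theta_2=\tilde\beta$ are given by
\[
\rho_i=\underline N_i^{\,q_i},\qquad
\mathbb H_i^{(0)}=\frac{\rho_i^2}{\underline N_i}\mathbb W_i,\qquad
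\tilde\theta_i=\frac{\int_{\Theta_i}\theta_i\exp(\mathbb H_i^{(0)}(\theta_i))\pi_i(\theta_i)\dd\theta_i}{\int_{\Theta_i}\exp(\mathbb H_i^{(0)}(\theta_i))\pi_i(\theta_i)\dd\theta_i}.
\]
By convexity, $\tilde\theta_i\in\Theta_i$. Put
\[
q_1'=q_1\frac{\eta_1-\gamma/\tau_1}{1-\gamma'/\tau_3},\qquad q_2'=q_2\frac{\eta_2-\gamma}{1-\gamma'},
\]
and fix positive integers $J_i\ge\lfloor-\log_2q_i'\rfloor$; KNU take equality. The hybrid estimator $\hat\theta_1=\hat\alpha$, and after it $\hat\theta_2=\hat\beta$, is obtained from $\tilde\theta_i$ by $J_i$ steps
\begin{equation}\label{newton}
\vartheta\longmapsto\vartheta-\partial\Psi_i(\vartheta)^{-1}\Psi_i(\vartheta),\qquad
\Psi_1=\frac{\partial_\alpha\mathbb H_1(\cdot|\hat\Lambda)}{N_1},\quad
\Psi_2=\frac{\partial_\beta\mathbb H_2(\cdot|\hat\alpha)}{N_2}.
\end{equation}
A step is \emph{regular} if the inverse exists and the new point lies in $\Theta_i$. From the first irregular step on, the iterates may be defined by any measurable rule. This covers the rule of KNU, who replace a singular matrix by the identity, however $a$ and $b$ are extended beyond $\Theta$. It also covers the \emph{confined rule} of \citet{UYY}, under which an irregular step leaves the point where it is.

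\subsection{PLDIs and limit theorems}

In any scheme, define the responses
\[
R_{1,j}=\frac3{2\Delta}D_j^{\otimes2}-3\kappa\Lambda_\star,\qquad R_{2,j}=\frac{D_j}\Delta.
\]
Fix $i\in\{1,2\}$. A \emph{weight} is a function $F(x,\theta)$ of the same shape as $g_i$, of class $C^3$ in $\theta$ and possibly depending on $n$, such that the functions $\partial_\theta^lF(\cdot,\theta)$, $l\le3$, form a tame family as $\theta$ and $n$ vary. Set
\begin{align*}
\Psi_F(\theta)&=\frac1k\sum_jF(\bar Y_{j-1},\theta)\big[R_{i,j}-g_i(\bar Y_{j-1},\theta)\big],\\
\Psi_F^\circ(\theta)&=\frac1k\sum_jF(\bar Y_{j-1},\theta)\big[R_{i,j}-g_i(\bar Y_{j-1})\big],\qquad
\psi_F(\theta)=\nu\big(F(\cdot,\theta)[g_i-g_i(\cdot,\theta)]\big).
\end{align*}
Direct differentiation shows that each of the four gradients is of the form $\Psi_F$, coordinate by coordinate:
\begin{equation}\label{table}
\begin{aligned}
\underline N_1^{-1}\partial_\alpha\mathbb W_1(\alpha|\Lambda_\star)&:\ F=\tfrac49\partial_\alpha A,&\qquad
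N_1^{-1}\partial_\alpha\mathbb H_1(\alpha|\Lambda_\star)&:\ F_1=\tfrac12A_n^{-1}(\partial_\alpha A)A_n^{-1},\\
\underline N_2^{-1}\partial_\beta\mathbb W_2(\beta)&:\ F=\partial_\beta b,&
N_2^{-1}\partial_\beta\mathbb H_2(\beta|\alpha)&:\ F_2=A^{-1}\partial_\beta b.
\end{aligned}
\end{equation}
Here the functions are evaluated at $(x,\theta,\Lambda_\star)$. They are weights by [A1](i) and [A2], since $\kappa\le1$ and $\det A_n\ge\det A$.

Conditions [A1]--[A3], [A5] and [A6] are in force in all that follows.

\begin{lemma}\label{uniform}
For every scheme, every weight $F$ and $l=0,1,2$,
\[
\sup_\Theta|\partial_\theta^l\Psi_F^\circ|=O(N_i^{-1/2}+\Delta),\qquad
\sup_\Theta|\partial_\theta^l(\Psi_F-\psi_F)|=O(n^{-\delta}).
\]
\end{lemma}

On $\mathbb U_i=\rho_i(\Theta_i-\theta_i^\star)$ define the random field
$\mathbb Z_i(u)=\exp\big(\mathbb H_i^{(0)}(\theta_i^\star+u/\rho_i)-\mathbb H_i^{(0)}(\theta_i^\star)\big)$.

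\begin{lemma}\label{bracket}
For $i=1,2$ there are a constant $C$ and non-negative random variables $K_n=O(1+\rho_i\underline\Delta_i)$ such that, outside a rare event,
\[
-K_n|u|-C|u|^2\le\log\mathbb Z_i(u)\le K_n|u|-\chi|u|^2\qquad\text{for all }u\in\mathbb U_i.
\]
\end{lemma}

Lemmas~1 and~2 of KNU assume $\rho_i\underline\Delta_i\to0$. For us the following is enough.
\begin{itemize}
\item[{[B]}] The sequences $\rho_1\underline\Delta_1$ and $\rho_2\underline\Delta_2$ are bounded.
\end{itemize}

\begin{theorem}\label{PLDI}
For $i=1,2$ we have $\tilde\theta_i-\theta_i^\star=O(\rho_i^{-1}+\underline\Delta_i)$. Under \textup{[B]}, for all $L,M>0$,
\[
\sup_n\,\sup_{r>0}\ r^L\,P\Big[\sup_{u\in\mathbb U_i,\,|u|\ge r}\mathbb Z_i(u)\ge e^{-r}\Big]<\infty,\qquad
\sup_n\E\big|\rho_i(\tilde\theta_i-\theta_i^\star)\big|^M<\infty.
\]
\end{theorem}

To describe the limit law, let $A_\infty=A+3\,\mathbf 1_{\{\tau_3=2\}}\Lambda_\star$ and $B_l=\frac34A_\infty^{-1}(\partial_{\alpha_l}A)A_\infty^{-1}$, all at the true parameter. Define
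\begin{align*}
\mathcal J_1^{ll'}&=\tfrac23\,\nu\big(B_l[\partial_{\alpha_{l'}}A]\big),\qquad
\mathcal I_2^{ll'}=\mathcal J_2^{ll'}=\nu\big((\partial_{\beta_l}b)^TA^{-1}\partial_{\beta_{l'}}b\big),\\
\mathcal I_1^{ll'}&=\nu\Big(\tr\big\{B_lAB_{l'}A+\mathbf 1_{\{\tau_3=2\}}(4B_lAB_{l'}\Lambda_\star+12B_l\Lambda_\star B_{l'}\Lambda_\star)\big\}\Big).
\end{align*}
Let $\mathcal I_0$ be the matrix, indexed by the coordinates of the half-vectorisation $\vech\Lambda$, whose $((l_1,l_2),(l_3,l_4))$ entry is
\begin{equation}\label{I0}
\sum_{m=1}^d\big(\E(\varepsilon_0^{(m)})^4-3\big)\prod_{s=1}^4(\Lambda_\star^{1/2})^{l_sm}
+\frac32\big(\Lambda_\star^{l_1l_3}\Lambda_\star^{l_2l_4}+\Lambda_\star^{l_1l_4}\Lambda_\star^{l_2l_3}\big).
\end{equation}
Put $\mathcal I=\mathrm{diag}(\mathcal I_0,\mathcal I_1,\mathcal I_2)$ and $\mathcal J=\mathrm{diag}(I,\mathcal J_1,\mathcal J_2)$. These are the matrices of KNU. Letting $\theta_i\to\theta_i^\star$ in a direction $u\ne0$ in [A3] gives $\nu(|(\partial_{\theta_i}g_i)u|^2)>0$, so $\mathcal J$ is positive definite.

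\begin{lemma}\label{clt}
If $k\Delta^2\to0$, then
\[
S_n=\Big(\sqrt n\vech(\hat\Lambda-\Lambda_\star),\ \sqrt{N_1}\,\Psi_{F_1}(\theta^\star),\ \sqrt{N_2}\,\Psi_{F_2}(\theta^\star)\Big)
\]
is $O(1)$ and converges in law to $N(0,\mathcal I)$.
\end{lemma}

\begin{theorem}\label{main}
Suppose that \textup{[B]} holds and $k\Delta^2\to0$. Outside a rare event all Newton steps are regular. Under any rule for irregular steps,
\[
\zeta_n=\Big(\sqrt n\vech(\hat\Lambda-\Lambda_\star),\ \sqrt k(\hat\alpha-\alpha^\star),\ \sqrt{T_n}(\hat\beta-\beta^\star)\Big)
\]
converges in law to $\zeta\sim N(0,\mathcal J^{-1}\mathcal I\mathcal J^{-1})$. Under the confined rule,
\begin{equation}\label{moments}
\E f(\zeta_n)\to\E f(\zeta)\quad\text{for every continuous $f$ of polynomial growth}.
\end{equation}
Under a general rule, \eqref{moments} holds if and only if each moment of $|\hat\alpha|+|\hat\beta|$ is bounded by a power of $n$ for large $n$.
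\end{theorem}

\begin{remark}
The proof of Theorem~\ref{main} uses [B] only to obtain $\sqrt{N_i}\,\underline\Delta_i^{2^{J_i}}\to0$. This also holds, without [B], if $\tau_i\ge\tau_3$ or if $J_i$ is large enough. The recursion in KNU presupposes $J_1\ge1$, and so do we. Indeed, if $\lfloor-\log_2q_1'\rfloor\le0$, then Theorem~\ref{PLDI} and \eqref{rates} below give $\sqrt k(\tilde\alpha-\alpha^\star)\to0$, so that $\tilde\alpha$ itself does not have the stated limit.
\end{remark}

\section{Examples}

This section is not used in the proofs. Consider the stationary Ornstein--Uhlenbeck process $\dd X_t=-\beta X_t\dd t+\sqrt\alpha\,\dd w_t$ on $\R$, with Gaussian noise, uniform priors and
\begin{gather*}
\Theta_1=\Theta_2=(\tfrac12,2),\quad\alpha^\star=\beta^\star=\Lambda_\star=1,\quad h=n^{-7/10},\quad\gamma=\gamma'=\tfrac7{10},\\
\tau_3=2,\quad\eta_1=\eta_2=1,\quad q_1=q_2=\tfrac12.
\end{gather*}
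Let $n$ run through twentieth powers, so that no rounding occurs. Then $k=n^{13/20}$ and $k\Delta^2=n^{-1/20}$. All of [A1]--[A6] of KNU hold. For [A1](v) take $G'(x)=-2e^{x^2}\int_{-\infty}^xf(y)e^{-y^2}\dd y$. The limits in [A4] are $-\frac14(\beta-1)^2$ and $-\frac12(y-1-\log y)$, where $y=4/(\alpha+3)$, or $y=1/\alpha$ when $\tau_3<2$.

Let $\bar R=\frac3{2\Delta(k-2)}\sum_jD_j^2-3\kappa\hat\Lambda$. In the scheme $(2,1)$ we have $\kappa=1$ and
\[
\mathbb H_1(\alpha|\hat\Lambda)=-\frac{k-2}2\bigg(\frac{\bar R+3\hat\Lambda}{\alpha+3\hat\Lambda}+\log(\alpha+3\hat\Lambda)\bigg).
\]
In both examples the formula of KNU gives $J_1=1$. Their estimator is therefore
\begin{equation}\label{explicit}
\hat\alpha=\bar R-\frac{2(\tilde\alpha-\bar R)^2}V\qquad\text{whenever }V:=2\bar R+3\hat\Lambda-\tilde\alpha\ne0.
\end{equation}

\begin{example}[An unconfined step need not be integrable]
Take $\tau_1=\tau_2=2$, so that $q_1'=1/2$ and $\rho_i\underline\Delta_i\to0$. The statistics $\bar R$, $\tilde\alpha$ and $V$ are smooth functions of the data vector, which has a positive continuous density on $\R^{n+1}$. At the origin, $V=-\tilde\alpha<0$. At the point $Y_{sh}=2s$, $V\ge12p^2/\Delta-8>0$. So $V$ changes sign along every small translate of the segment joining these points.

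Parametrise such a translate by $t$, and let $t_0$ be the last zero of $V$ on it. At $t_0$ we have $\tilde\alpha-\bar R=(\tilde\alpha+3\hat\Lambda)/2\ge1/4$, and just after $t_0$ we have $0<V\le C(t-t_0)$. By \eqref{explicit}, the integral of $|\hat\alpha|$ along the translate diverges. Fubini's theorem gives $\E|\hat\alpha|=\infty$ for every such $n$, so \eqref{moments} fails. The moment bound for the inverse Hessian used in the proof of Theorem~2 of KNU fails here for the same reason.
\end{example}

\begin{example}[{Condition [B] cannot be deleted}]
Take $\tau_1=\tau_2=7/6$, so that $q_1'=4/13$, $\rho_1=n^{1/5}$ and $\rho_2=n^{3/20}$. We first work in the scheme $(7/6,1)$, where $\Delta=n^{-1/10}$ and $1/p+N_2^{-1/2}=o(\Delta)$. From $\E X_sX_t=\frac12e^{-|s-t|}$ we get, with $\phi$ as in \eqref{tent},
\begin{gather*}
\E D_j^2=\int\phi^2-\frac12\iint\phi(s)\phi(t)e^{-|s-t|}\dd s\,\dd t+\frac2p,\qquad
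\E R_{1,j}=1-\tfrac34\Delta+o(\Delta),\\
\E\bar Y_{j-1}R_{2,j}=\frac{e^{-2\Delta}-e^{-\Delta}}{2\Delta}\big(1+O(\Delta^2)\big),\qquad
\E\bar Y_{j-1}^2=\tfrac12-\tfrac16\Delta+o(\Delta).
\end{gather*}
Let $\xi_j$ be either $R_{1,j}-1$ or $\bar Y_{j-1}(R_{2,j}+\bar Y_{j-1})$. Their means are $-\frac34\Delta+o(\Delta)$ and $\frac7{12}\Delta+o(\Delta)$. Since $X$ is Gaussian and Markov, the conditional mean of $\xi_j$ given the past at time $(j-1)\Delta$ is $\E\xi_1+c_n(X_{(j-1)\Delta}^2-\frac12)$ with $c_n$ non-random. Lemma~\ref{local} forces $c_n=O(\Delta)$. By \eqref{sum} and Lemma~\ref{ergodic}, the average of the $\xi_j$ is then $\E\xi_1+o(\Delta)$.

The two posteriors are normal laws truncated to $(\frac12,2)$. Their centres are the value of $\bar R$ in this scheme and $-\sum_j\bar Y_{j-1}R_{2,j}/\sum_j\bar Y_{j-1}^2$, and their standard deviations are $o_P(\Delta)$. Hence, in probability,
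\[
n^{1/10}(\tilde\alpha-1)\to-\tfrac34,\qquad n^{1/10}(\tilde\beta-1)\to-\tfrac76.
\]
So the moment bound of Theorem~\ref{PLDI} fails for both values of $i$. In the scheme $(2,1)$, Lemmas~\ref{uniform} and~\ref{noise} give $\bar R-1=O(n^{-13/40})$ and $V\to4$. Thus \eqref{explicit} gives $n^{1/5}(\hat\alpha-1)\to-9/32$ and $\sqrt k(\hat\alpha-1)\to-\infty$ in probability. Asymptotic normality fails too.
\end{example}

\section{Concluding remarks}

The passage from Lemma~\ref{uniform} to Theorem~\ref{PLDI} does not involve diffusions. It applies to any contrast on a bounded convex set whose normalised score has bounded moments, and whose Hessian converges uniformly, at a polynomial rate in every $L^M$, to that of a deterministic limit satisfying [A3]. The theory of \citet{Y11} is more general, since it allows random limits and only finitely many moments. The present model needs neither.

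\section{Proof}

Besides It\^o's formula, the Burkholder inequalities and the uniform boundedness principle, we use three classical facts. The \emph{long-run covariance} of a centred stationary $1$-dependent sequence $(\xi_j)$ is $\sum_{|l|\le1}\E\xi_1\xi_{1+l}^T$. It is unchanged by adding a telescoping stationary term.
\begin{itemize}
\item[(S)] For $M>m_1+m_2$ and $f\in C^1(\Theta)$, $\sup_\Theta|f|^M\le C_M\int_\Theta(|f|^M+|\partial f|^M)$. This holds because bounded convex domains are Lipschitz \citep[Theorem~4.12]{AF}.
\item[(D)] The normalised partial sums of a centred stationary $1$-dependent sequence with all moments are asymptotically normal, with the long-run covariance \citep{HR}.
\item[(M)] If a martingale difference array satisfies $\sum_j\E|\xi_{n,j}|^4\to0$, and $\sum_j\xi_{n,j}^{\otimes2}$ tends in probability to a constant matrix $\Sigma$, then $\sum_j\xi_{n,j}\to N(0,\Sigma)$ in law \citep[Section~3.2]{HH}.
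\end{itemize}

\subsection{Lemmas on local means}

Fix any scheme. Write $x_j=X_{j\Delta}$ and $e_s=\Lambda_\star^{1/2}\varepsilon_{sh}$, and let $\bar e_j$ be the mean of $e_s$ over $jp\le s<(j+1)p$. Let $\E_j$ denote conditional expectation given
\[
\mathcal F_j=\sigma(x_0;\ w_t,\ t\le j\Delta;\ \varepsilon_{sh},\ s<jp).
\]
Then $\bar Y_{j-1}$ is $\mathcal F_j$-measurable and $D_j$ is $\mathcal F_{j+2}$-measurable.

By the inequalities of Burkholder and Minkowski, a sum of $m$ martingale differences of size $O(c_n)$ is $O(\sqrt m\,c_n)$. Splitting the indices modulo $3$, we obtain
\begin{equation}\label{sum}
\sum_j(\xi_j-\E_{j-1}\xi_j)=O(\sqrt k\,c_n)\qquad\text{if $\xi_j=O(c_n)$ is $\mathcal F_{j+2}$-measurable}.
\end{equation}

\begin{lemma}\label{local}
We have $D_j=O(\Delta^{1/2})$. For $f$ in a tame family and $i=1,2$,
\[
f(\bar Y_{j-1})=f(x_j)+O(\Delta^{1/2}),\qquad
\E_{j-1}\Big(f(\bar Y_{j-1})\big[R_{i,j}-g_i(\bar Y_{j-1})\big]\Big)=O(\Delta).
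\]
\end{lemma}

\begin{proof}
Let $y$ be either $\bar Y_j$ or $X_t$ with $j\Delta\le t\le(j+2)\Delta$. We claim that
\begin{equation}\label{ito}
f(y)-f(x_j)=O(\Delta^{1/2}),\qquad\E_j\big(f(y)-f(x_j)\big)=O(\Delta).
\end{equation}
For $y=X_t$ this is It\^o's formula with [A1](iii). For $y=\bar Y_j$ and $f(x)=x$ it follows by averaging, because $\bar e_j=O(p^{-1/2})=O(\Delta^{1/2})$ is centred and independent of $\mathcal F_j$. Taylor's formula with second order remainder extends it to general $f$. Comparing both $\bar Y_{j-1}$ and $x_j$ with $x_{j-1}$ now gives the first estimate displayed in the lemma.

Next, with $\phi_j(t)=\phi(t-j\Delta)$,
\begin{equation}\label{tent}
D_j=\int\phi_j\,\dd X+\bar e_{j+1}-\bar e_j,\qquad\phi=\frac1p\sum_{s=0}^{p-1}\mathbf 1_{(sh,\,sh+\Delta]}.
\end{equation}
The function $\phi$ vanishes outside $[0,2\Delta]$, and inside it is within $1/p\le\Delta$ of the tent $1-|t/\Delta-1|$. We have $\int\phi=\Delta$ and $\int\phi^2=\frac23\Delta+O(\Delta^2)$. Put
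\[
Z_j=\int\phi_j(t)a(X_t)\dd w_t+\bar e_{j+1}-\bar e_j=O(\Delta^{1/2}).
\]
Then $\E_jZ_j=0$ and $D_j=Z_j+\int\phi_j(t)b(X_t)\dd t$. So \eqref{ito} gives
\[
\E_jD_j=\Delta b(x_j)+O(\Delta^2),\qquad D_j=Z_j+\Delta b(x_j)+O(\Delta^{3/2})=O(\Delta^{1/2}).
\]
Square the last expansion. The product of $Z_j$ and $b(x_j)$ has conditional mean zero, so It\^o's isometry and \eqref{ito} give
\[
\E_jD_j^{\otimes2}=\int\phi_j(t)^2\,\E_jA(X_t)\dd t+\frac2p\Lambda_\star+O(\Delta^2)
=\tfrac23\Delta\big(A(x_j)+3\kappa\Lambda_\star\big)+O(\Delta^2).
\]
Thus $\E_jR_{i,j}=g_i(x_j)+O(\Delta)$ for $i=1,2$, and we may replace $R_{i,j}$ by $g_i(x_j)$ in the remaining assertion. By \eqref{ito}, the difference $g_i(x_j)-g_i(\bar Y_{j-1})$ is $O(\Delta^{1/2})$ and its $\E_{j-1}$-mean is $O(\Delta)$. Its multiplier $f(\bar Y_{j-1})$ is within $O(\Delta^{1/2})$ of the $\mathcal F_{j-1}$-measurable variable $f(x_{j-1})$. Hence the product has $\E_{j-1}$-mean $O(\Delta)$.
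\end{proof}

\begin{lemma}\label{ergodic}
For $f$ in a tame family, both $k^{-1}\sum_jf(x_j)$ and $k^{-1}\sum_jf(\bar Y_{j-1})$ equal $\nu(f)+O(n^{-\delta})$.
\end{lemma}

\begin{proof}
For $f\in\mathcal P_m$, take $G$ from [A1](v) with $\mathcal LG=\nu(f)-f$. Then
\[
\frac1{\sqrt T}\int_0^T\big(f(X_t)-\nu(f)\big)\dd t=\frac1{\sqrt T}\Big(G(X_0)-G(X_T)+\int_0^T(\partial G\,a)(X_t)\dd w_t\Big)
\]
is bounded in $L^M$ over $T\ge1$. For each $T$, the left side is a continuous linear map of $f$ from $\mathcal P_m$ to $L^M$. By the uniform boundedness principle, the bound is uniform on bounded subsets of $\mathcal P_m$. Take $T=k\Delta$. By \eqref{ito}, both averages differ from $T^{-1}\int_0^Tf(X_t)\dd t$ by $O(\Delta^{1/2}+1/k)$. Now use \eqref{sizes}.
\end{proof}

\begin{lemma}\label{noise}
With $\lambda_s=\frac12(e_{s+1}-e_s)^{\otimes2}-\Lambda_\star$,
\[
\hat\Lambda-\Lambda_\star=\frac1n\sum_{s=0}^{n-1}\lambda_s+O(h)=O(n^{-1/2}+h).
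\]
For $l=1,2,3$, replacing $\hat\Lambda$ by $\Lambda_\star$ changes $k^{-1}\partial_\alpha^l\mathbb W_1$ and $k^{-1}\partial_\alpha^l\mathbb H_1$ by $O(n^{-1/2}+h)$ in the supremum norm on $\Theta_1$.
\end{lemma}

\begin{proof}
Expand the squares in $\hat\Lambda$. The squared increments of $X$ contribute $O(h)$. Given $X$, the terms $(X_{(s+1)h}-X_{sh})e_s^T$ are independent and centred, and so are those with $e_{s+1}$ in place of $e_s$. They contribute $O(\sqrt{h/n})=O(h)$. The $\lambda_s$ are centred and $1$-dependent, so their average is $O(n^{-1/2})$.

For the second claim, differentiate the $j$th summand of $\partial_\alpha^l\mathbb W_1$ or $\partial_\alpha^l\mathbb H_1$ in $\Lambda$. The result is a polynomial in $\kappa$, $A_n^{-1}$, $D_j^{\otimes2}/\Delta$ and the $\alpha$-derivatives of $A$. For positive semi-definite $\Lambda$ we have $0<A_n^{-1}\le A^{-1}$. The derivative is therefore at most $C(1+|\bar Y_{j-1}|)^C(1+|D_j|^2/\Delta)=O(1)$ for all such $\Lambda$ and all $\alpha$. Integrate along the segment from $\Lambda_\star$ to $\hat\Lambda$.
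\end{proof}

\subsection{Quadratic bounds and the initial estimators}

\begin{proof}[Proof of Lemma~\ref{uniform}]
Fix $\theta$ and $l\le3$. By Lemma~\ref{local}, the summands of $\partial_\theta^l\Psi_F^\circ(\theta)$ are $O(\sqrt{k/N_i})$ and have $\E_{j-1}$-mean $O(\Delta)$. So \eqref{sum} gives $\partial_\theta^l\Psi_F^\circ(\theta)=O(N_i^{-1/2}+\Delta)$. Next, $\partial_\theta^l(\Psi_F-\Psi_F^\circ)(\theta)$ has the form $k^{-1}\sum_jf(\bar Y_{j-1})$, with $f$ in a tame family and $\nu(f)=\partial_\theta^l\psi_F(\theta)$. By Lemma~\ref{ergodic} it equals $\partial_\theta^l\psi_F(\theta)+O(n^{-\delta})$. These bounds are uniform in $\theta$. Taking expectations in (S) gives the bounds for the suprema when $l\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{bracket}]
Let
\[
\mathcal E(\theta_i)=\underline N_i^{-1}\big(\mathbb W_i(\theta_i)-\mathbb W_i(\theta_i^\star)\big)-\mathbb V_i(\theta_i),\qquad
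K_n=\rho_i|\partial\mathcal E(\theta_i^\star)|.
\]
For the weight $F$ of $\mathbb W_i$ in \eqref{table} we have $\psi_F=\partial\mathbb V_i$, $\psi_F(\theta^\star)=0$ and $\Psi_F(\theta^\star)=\Psi_F^\circ(\theta^\star)$. Since $\rho_i\le\underline N_i^{1/2}\le n^{1/2}$ for large $n$, and $h\le\underline\Delta_i$, Lemmas~\ref{uniform} and~\ref{noise} give
\[
K_n=O(1+\rho_i\underline\Delta_i),\qquad\sup_{\Theta_i}|\partial^2\mathcal E|=O(n^{-\delta}).
\]
Outside a rare event the supremum is at most $2\chi$. As $\Theta_i$ is convex and $\mathcal E(\theta_i^\star)=0$, Taylor's formula then gives, for every $u\in\mathbb U_i$,
\[
\big|\log\mathbb Z_i(u)-\rho_i^2\,\mathbb V_i(\theta_i^\star+u/\rho_i)\big|
=\rho_i^2\,\big|\mathcal E(\theta_i^\star+u/\rho_i)\big|\le K_n|u|+\chi|u|^2.
\]
Finally, $-C|u|^2\le\rho_i^2\,\mathbb V_i(\theta_i^\star+u/\rho_i)\le-2\chi|u|^2$ by [A2] and [A3].
\end{proof}

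\begin{proof}[Proof of Theorem~\ref{PLDI}]
Each $\mathbb U_i$ is bounded, so finitely many $n$ may be ignored. Let $\Omega_n$ be the event on which the bounds of Lemma~\ref{bracket} hold.

The sets $\mathbb U_i$ contain a fixed ball about $0$ of radius at most $1$. On $\Omega_n$ the lower bound therefore gives $\int_{\mathbb U_i}\mathbb Z_i\ge C^{-1}e^{-K_n}$. The upper bound gives $\mathbb Z_i(u)\le e^{-K_n}e^{-\chi|u|^2/2}$ for $|u|\ge1+4K_n/\chi$. In the posterior mean the factors $e^{-K_n}$ cancel, and so, on $\Omega_n$,
\[
\rho_i|\tilde\theta_i-\theta_i^\star|\le1+\frac{4K_n}\chi+C\,\frac{\sup\pi_i}{\inf\pi_i}\int_{\R^{m_i}}|u|e^{-\chi|u|^2/2}\dd u.
\]
On the rare event $\Omega_n^c$ the left side is at most $Cn$. This proves both claims about $\tilde\theta_i$.

For the PLDI we may assume $r\le Cn$, since otherwise no $u\in\mathbb U_i$ has $|u|\ge r$. On $\Omega_n\cap\{K_n+1<\chi r\}$, every $u\in\mathbb U_i$ with $|u|\ge r$ satisfies $\log\mathbb Z_i(u)\le-r(\chi r-K_n)<-r$. Under [B] we have $K_n=O(1)$, so the probability in question is at most
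\[
P[\Omega_n^c]+P[K_n+1\ge\chi r]\le C_Ln^{-L}+C_Lr^{-L}\le C_L'r^{-L}.\qedhere
\]
\end{proof}

\subsection{The limit law and the multi-step estimators}

From now on the scheme is $(\tau_3,1)$ and $k\Delta^2\to0$. In particular $\Delta=o(N_i^{-1/2})$, $kp\sim n$, $N_2\sim T_n$ and $nh^2\sim k\Delta^2/p\to0$. Put $\kappa_\infty=\mathbf 1_{\{\tau_3=2\}}$.

\begin{proof}[Proof of Lemma~\ref{clt}]
Lemmas~\ref{uniform} and~\ref{noise} give $S_n=O(1)$.

\emph{Step 1: reduction to block variables.} Let $Q_j=(v_j,v_j',z_j,\ell_j)$, where
\begin{align*}
v_j&=\Delta^{-1/2}\int_{j\Delta}^{(j+1)\Delta}\Big(\frac t\Delta-j\Big)\dd w_t,&z_j&=\Delta^{-1/2}\bar e_j,\\
v_j'&=\Delta^{-1/2}\int_{j\Delta}^{(j+1)\Delta}\Big(j+1-\frac t\Delta\Big)\dd w_t,&\ell_j&=p^{-1/2}\sum_{s=jp}^{(j+1)p-2}\vech\lambda_s.
\end{align*}
The $Q_j$ are i.i.d.\ and $O(1)$. Each $Q_j$ is $\mathcal F_{j+1}$-measurable and independent of $\mathcal F_j$. We have $\E v_j^{\otimes2}=\E(v_j')^{\otimes2}=\frac13I$, $\E v_j'v_j^T=\frac16I$ and $\E z_j^{\otimes2}=\kappa\Lambda_\star$. Hence $U_j(x)=a(x)(v_j+v_{j+1}')+z_{j+1}-z_j$ satisfies
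\begin{equation}\label{cov}
\Gamma_0:=\E U_j^{\otimes2}=\tfrac23A+2\kappa\Lambda_\star,\qquad
\Gamma_1:=\E U_jU_{j+1}^T=\tfrac16A-\kappa\Lambda_\star.
\end{equation}
With $B=(B_l)_l$, put
\[
\Phi_j(x)=\Big(\ell_j,\ B(x)\big[U_j(x)^{\otimes2}-\Gamma_0(x)\big],\ F_2(x)[U_j(x)]\Big).
\]
We claim that
\begin{equation}\label{reduce}
S_n=k^{-1/2}\sum_j\Phi_j(x_j)+o(1).
\end{equation}
For the first component, use Lemma~\ref{noise} and $nh^2\to0$. The sum $\sum_j\sqrt p\,\ell_j$ omits at most $k+3p=o(n)$ of the $\lambda_s$, and the sum of the omitted terms is $o(\sqrt n)$.

Write the other two components of $S_n$ as $k^{-1/2}\sum_j\xi_j$. Replacing $a(X_t)$ by $a(x_j)$ and $\phi$ by the tent in \eqref{tent} gives $\Delta^{-1/2}D_j=U_j(x_j)+O(\Delta^{1/2})$. By Lemma~\ref{local} and \eqref{sizes}, $F_1(\bar Y_{j-1})=\frac23B(x_j)+O(n^{-\delta})$. It follows that $\xi_j$ differs from the last two components of $\Phi_j(x_j)$ by $O(n^{-\delta})$. This difference has $\E_{j-1}$-mean $O(\Delta)$, by Lemma~\ref{local} and $\E_j\Phi_j(x_j)=0$. By \eqref{sum} its normalised sum is $O(n^{-\delta}+\sqrt k\Delta)=o(1)$. This proves \eqref{reduce}.

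\emph{Step 2: the martingale.} Write $\Phi_j(x)=G(x)\mu_j$. Here $\mu_j$ lists the centred monomials of degree one and two in $(Q_j,Q_{j+1})$, and the matrix function $G$ is tame and does not depend on $n$. Let $G_j=G(x_j)$. Let $\mu_j'=\E_{j+1}\mu_j$, which is a centred function of $Q_j$, and put
\[
\tilde\mu_j=\mu_j-\mu_j'+\mu_{j+1}'.
\]
Then $\tilde\mu_j$ is a function of $(Q_j,Q_{j+1})$ with $\E_{j+1}\tilde\mu_j=0$. The $\tilde\mu_j$ are uncorrelated, so $\Sigma_n=\E\tilde\mu_j^{\otimes2}$ is the long-run covariance of $(\mu_j)$. Summation by parts, \eqref{ito} and \eqref{sum} give
\[
\sum_jG_j(\tilde\mu_j-\mu_j)=\sum_j(G_{j-1}-G_j)\mu_j'+O(1)=O(\sqrt{k\Delta}+1).
\]
Therefore $S_n=k^{-1/2}\sum_jG_j\tilde\mu_j+o(1)$, and the $G_j\tilde\mu_j$ are martingale differences of size $O(1)$. By \eqref{sum} and Lemma~\ref{ergodic},
\[
\frac1k\sum_j(G_j\tilde\mu_j)^{\otimes2}=\frac1k\sum_jG_j\Sigma_nG_j^T+O(k^{-1/2})=\nu(G\Sigma_nG^T)+o(1).
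\]
By (M), it remains to show that $\nu(G\Sigma_nG^T)\to\mathcal I$.

\emph{Step 3: the covariance.} By symmetry of the noise, every $e_s$ is uncorrelated with every $\lambda_{s'}$. Apply (D) to $(e_s,\vech\lambda_s)$, noting that $z_0=(\kappa/p)^{1/2}\sum_{s<p}e_s$. It shows that $Q_0$ converges in law to a Gaussian vector in which $(v_0,v_0')$, $z_0$ and $\ell_0$ are independent. All moments converge too, since $Q_0=O(1)$. As $\Sigma_n$ is a polynomial in these moments, it has a limit $\Sigma$. Moreover, $G(x)\Sigma G(x)^T$ is the long-run covariance of $(\Phi_j(x))_j$ when the $Q_j$ have the limiting Gaussian law and $\kappa=\kappa_\infty$.

Under that law, $(U_j)$ is a centred Gaussian sequence independent of $(\ell_j)$, and its odd moments vanish. So the long-run covariance is block diagonal. By \eqref{cov}, $\Gamma_0+2\Gamma_1=A$, and the third block has entries $(\partial_{\beta_l}b)^TA^{-1}\partial_{\beta_{l'}}b$. By the Gaussian fourth moment formula, the second block has entries
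\[
2\tr(B_l\Gamma_0B_{l'}\Gamma_0)+4\tr(B_l\Gamma_1B_{l'}\Gamma_1)
=\tr\big(B_lAB_{l'}A+4\kappa_\infty B_lAB_{l'}\Lambda_\star+12\kappa_\infty^2B_l\Lambda_\star B_{l'}\Lambda_\star\big).
\]
The first block is the long-run covariance of $(\vech\lambda_s)$. Up to a telescoping term, $\lambda_s$ is the sum of $e_s^{\otimes2}-\Lambda_\star$ and $-\frac12(e_se_{s+1}^T+e_{s+1}e_s^T)$. As $s$ varies, all these matrices are mutually uncorrelated. The covariance of the first is \eqref{I0} with $1$ in place of $\frac32$, and the second supplies the remaining $\frac12$. Integration against $\nu$ gives $\mathcal I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We begin with the confined rule and prove, first for $i=1$ and then for $i=2$, that
\begin{equation}\label{linear}
\hat\theta_i-\theta_i^\star=\mathcal J_i^{-1}\Psi_{F_i}(\theta^\star)+o(N_i^{-1/2}).
\end{equation}
Recall that $\Psi_{F_i}(\theta^\star)=O(N_i^{-1/2})$.

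\emph{The estimating functions.} The functions $\Psi_i$ in \eqref{newton} satisfy
\begin{equation}\label{three}
\begin{gathered}
\Psi_i(\theta_i^\star)=\Psi_{F_i}(\theta^\star)+o(N_i^{-1/2}),\\
\partial\Psi_i(\theta_i^\star)=-\mathcal J_i+O(n^{-\delta}),\qquad\sup_{\Theta_i}|\partial^2\Psi_i|=O(1).
\end{gathered}
\end{equation}
Indeed, $\partial_\theta^2\psi_{F_i}$ is uniformly bounded, and
$\partial_{\theta_i}\psi_{F_i}(\theta^\star)=-\nu(F_i[\partial_{\theta_i}g_i])=-\mathcal J_i+O(n^{-\delta})$.
For $i=1$, \eqref{three} thus follows from Lemmas~\ref{uniform} and~\ref{noise}, as $n^{-1/2}+h=o(k^{-1/2})$. For $i=2$ we have $\Psi_2=\Psi_{F_2}(\hat\alpha,\cdot)$, and $\hat\alpha-\alpha^\star=O(k^{-1/2})$ by the case $i=1$ of \eqref{linear}. The last two claims in \eqref{three} then follow from Lemma~\ref{uniform}. So does the first, because $\Psi_{F_2}=\Psi_{F_2}^\circ$ when $\beta=\beta^\star$, whence
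\[
|\Psi_2(\beta^\star)-\Psi_{F_2}(\theta^\star)|\le\sup_\Theta|\partial_\alpha\Psi_{F_2}^\circ|\,|\hat\alpha-\alpha^\star|=o(N_2^{-1/2}).
\]

\emph{One step.} Let $\vartheta$ be a random point of $\Theta_i$ with $\vartheta-\theta_i^\star=O(c_n)$, where $c_n=O(n^{-\delta})$. Let $\vartheta^+$ be the next iterate. By \eqref{three}, $H=-\partial\Psi_i(\vartheta)$ equals $\mathcal J_i+O(n^{-\delta})$. Outside a rare event, $H^{-1}$ therefore exists, is bounded by a constant, and equals $\mathcal J_i^{-1}+O(n^{-\delta})$. Taylor's formula at $\vartheta$ gives
$\Psi_i(\theta_i^\star)=\Psi_i(\vartheta)+H(\vartheta-\theta_i^\star)+O(c_n^2)$. Hence, outside that event,
\[
\vartheta+H^{-1}\Psi_i(\vartheta)-\theta_i^\star=H^{-1}\big(\Psi_i(\theta_i^\star)+O(c_n^2)\big).
\]
The right side is $O(n^{-\delta})$ and $\Theta_i$ is open, so the step is regular outside a rare event. Since $\vartheta^+$ is bounded, rare events do not affect its order, and
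\begin{equation}\label{step}
\vartheta^+-\theta_i^\star=\mathcal J_i^{-1}\Psi_{F_i}(\theta^\star)+o(N_i^{-1/2})+O(c_n^2).
\end{equation}

\emph{Iteration.} By Theorem~\ref{PLDI}, the initial error is $O(c_n)$ with $c_n=\rho_i^{-1}+\underline\Delta_i$. By \eqref{step} and induction, the error after $l$ steps is $O(N_i^{-1/2}+c_n^{2^l})$. Applying \eqref{step} to the last step gives \eqref{linear}, provided that $c_n^{2^{J_i}}=o(N_i^{-1/2})$. By [A6],
\[
\underline N_1\ge C^{-1}n^{\eta_1-\gamma/\tau_1},\quad N_1\le n^{1-\gamma'/\tau_3},\quad
\underline N_2\ge C^{-1}n^{\eta_2-\gamma},\quad N_2\le n^{1-\gamma'}.
\]
Together with [B], these give
\begin{equation}\label{rates}
c_n\le C\rho_i^{-1}\le CN_i^{-q_i'}.
\end{equation}
Also $2^{J_i}q_i'>1/2$, because $J_i>-\log_2q_i'-1$. This proves \eqref{linear}.

\emph{Conclusion.} By \eqref{linear} and $N_2\sim T_n$, we have $\zeta_n=\mathcal J^{-1}S_n+o(1)$. By Lemma~\ref{clt}, $\zeta_n\to\zeta$ in law and $\zeta_n=O(1)$. Uniform integrability gives \eqref{moments}.

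Any other rule gives the same estimators unless some step is irregular, and that event is rare. So the convergence in law persists. If the moments of the estimators grow at most polynomially, the Cauchy--Schwarz inequality shows that the rare event contributes $o(1)$ to $\zeta_n$, and \eqref{moments} persists too. Conversely, \eqref{moments} with $f=|\cdot|^M$ implies that the $M$th moment of the estimators is bounded for large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adams and Fournier(2003)]{AF}
Adams, R.~A. and Fournier, J.~J.~F. (2003). \emph{Sobolev Spaces}, 2nd ed. Academic Press.

\bibitem[Bhattacharya(1982)]{Bh}
Bhattacharya, R.~N. (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 60, 185--201.

\bibitem[Favetto(2014)]{F14}
Favetto, B. (2014). Parameter estimation by contrast minimization for noisy observations of a diffusion process. \emph{Statistics} 48, 1344--1370.

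\bibitem[Favetto(2016)]{F16}
Favetto, B. (2016). Estimating functions for noisy observations of ergodic diffusions. \emph{Stat. Inference Stoch. Process.} 19, 1--28.

\bibitem[Florens-Zmirou(1989)]{FZ}
Florens-Zmirou, D. (1989). Approximate discrete-time schemes for statistics of diffusion processes. \emph{Statistics} 20, 547--557.

\bibitem[Gloter(2000)]{Gl}
Gloter, A. (2000). Discrete sampling of an integrated diffusion process and parameter estimation of the diffusion coefficient. \emph{ESAIM Probab. Stat.} 4, 205--227.

\bibitem[Gordin(1969)]{Go}
Gordin, M.~I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hoeffding and Robbins(1948)]{HR}
Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. \emph{Duke Math. J.} 15, 773--780.

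\bibitem[Jacod et~al.(2009)]{JLMPV}
Jacod, J., Li, Y., Mykland, P.~A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119, 2249--2276.

\bibitem[Kaino et~al.(2018)]{KNU}
Kaino, Y., Nakakita, S.~H. and Uchida, M. (2018). Hybrid estimation for ergodic diffusion processes based on noisy discrete observations. arXiv:1812.07497.

\bibitem[Kamatani and Uchida(2015)]{KU}
Kamatani, K. and Uchida, M. (2015). Hybrid multi-step estimators for stochastic differential equations based on sampled data. \emph{Stat. Inference Stoch. Process.} 18, 177--204.

\bibitem[Kessler(1997)]{Ke}
Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.} 24, 211--229.

\bibitem[Kutoyants(2017)]{Ku}
Kutoyants, Yu.~A. (2017). On the multi-step MLE-process for ergodic diffusion. \emph{Stochastic Process. Appl.} 127, 2243--2261.

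\bibitem[Nakakita and Uchida(2018a)]{NUa}
Nakakita, S.~H. and Uchida, M. (2018a). Inference for ergodic diffusions plus noise. arXiv:1805.11414.

\bibitem[Nakakita and Uchida(2018b)]{NUb}
Nakakita, S.~H. and Uchida, M. (2018b). Quasi-likelihood analysis of an ergodic diffusion plus noise. arXiv:1806.09401.

\bibitem[Negri and Nishiyama(2014)]{NN}
Negri, I. and Nishiyama, Y. (2014). Moment convergence of Z-estimators. Working Paper 02/MS, University of Bergamo.

\bibitem[Nguyen(2026)]{Ng}
Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

\bibitem[Spokoiny(2012)]{Sp}
Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2877--2909.

\bibitem[Uchida et~al.(2026)]{UYY}
Uchida, M., Yano, S. and Yoshida, N. (2026). Quasi-likelihood analysis for adaptive estimation of a degenerate diffusion process under relaxed balance conditions. arXiv:2612.41249.

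\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Yoshida(1992)]{Y92}
Yoshida, N. (1992). Estimation for diffusion processes from discrete observation. \emph{J. Multivariate Anal.} 41, 220--242.

\bibitem[Yoshida(2011)]{Y11}
Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63, 431--479.

\bibitem[Yoshida(2021)]{Y21}
Yoshida, N. (2021). Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460.

\end{thebibliography}

\end{document}
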